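# VARIATIONAL INEQUALITIES IN SPACES OF CURVATURE BOUNDED ABOVE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

On a complete connected metric space of curvature locally bounded above, a variational inequality with a locally bounded, hemicontinuous, strongly monotone operator has exactly one solution. The operator is defined at every point, and its values are convex, homogeneous, Lipschitz functions on the tangent cones. No linear structure, smoothness or compactness is assumed.

Two methods of approximation are justified in Hadamard spaces. An example shows that maximal monotonicity alone does not produce resolvents, even on a Hadamard manifold. Elementary facts on barycentres are collected in the appendix.

---

Let $M$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $a$ be a continuous bilinear form with $a(v,v)\ge\alpha\|v\|^2$, $\alpha>0$. Let $A:M\to H'$ be antimonotone, that is, $(Au-Av,u-v)\le0$. Building on Lions and Stampacchia [2], Noor [1] proved that exactly one $u\in M$ satisfies

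$$a(u,v-u)\ge(Au,v-u)\qquad\text{for all }v\in M,\tag{1}$$

provided that $A$ is Lipschitz with a constant less than $\alpha$. By the work of Browder [3] and Hartman and Stampacchia [4], hemicontinuity of $A$ is enough, even in a reflexive Banach space. The restriction that we remove here is that $M$ be a convex subset of a linear space.

Existence theorems are known for vector fields on finite-dimensional manifolds [5,6,7], where compactness is available. Resolvents on smooth Hilbert manifolds were studied in [8]. In Hadamard spaces, that is, complete CAT(0) spaces, Jost [9] and Mayer [10] cover the problems that come from minimizing a convex function. Kimura and Kishi [11] treat monotone bifunctions that are convex in the second variable, under a fixed point hypothesis on convex hulls.

The bifunction of a vector field, however, is in general not convex, and neither are its sublevel sets (see [12] and Theorem 6). The usual passage to a weak limit is therefore not available. Chaipunya, Kohsaka and Kumam [13] take the existence of resolvents as a hypothesis. The closest work known to us is that of Chaipunya [14]. He derives this hypothesis from maximal monotonicity in flat situations and in proper Hilbert–Hadamard spaces with convex half-spaces, and leaves the general case open for fields with values in the tangent cones.

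We prove existence without flatness, properness or convex half-spaces, for the everywhere defined fields described below. Positive curvature is allowed. We also show that maximal monotonicity by itself is not sufficient.

From now on $(M,d)$ is a nonempty complete metric space of *curvature locally bounded above*. This means that every point is the centre of a closed ball which is a CAT($\kappa$) space, where $\kappa$ may depend on the point. Our reference for this geometry is [15, Chapters II.1–II.3].

A closed ball $B(x,r)$ is called *small* if $B(x,2r)$ is CAT($\kappa$) for some $\kappa\ge0$ with $r\sqrt\kappa\le1/4$. Two points of a small ball are joined by exactly one geodesic (shortest path) in $M$, and it lies in the ball. If $B(x,r)$ is small and $d(x,z)+r'\le r$, then $B(z,r')$ is small.

Let $T_xM$ be the completed tangent cone at $x$, which is a Hadamard space [15, II.3.19]. For $v,w\in T_xM$ put $\langle v,w\rangle=|v||w|\cos\angle(v,w)$. When the geodesic from $x$ to $y$ is unique, $\log_xy\in T_xM$ denotes the vector of length $d(x,y)$ in its direction.

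A *covector* at $x$ is a Lipschitz, positively homogeneous function $T_xM\to\mathbb R$ that is convex along geodesics. A *field* $\omega$ assigns a covector $\omega_x$ to each point $x$. We write $\|\omega_x\|$ for its Lipschitz constant, and put

$$\omega(x,y)=\omega_x(\log_xy),\qquad s(x)=\sup\{-\omega_x(v):|v|\le1\}.$$

Thus $0\le s(x)\le\|\omega_x\|$.

### PROBLEM 1

Given a field $\omega$, find $u\in M$ with

$$\omega_u(v)\ge0\qquad\text{for all }v\in T_uM,$$

or equivalently with $s(u)=0$.

For a closed convex set in $H$, the choice $\omega_x(v)=a(x,v)-(Ax,v)$ gives (1).

### Definition

A field is *locally bounded* if $\|\omega_x\|$ is bounded in a neighbourhood of each point. It is *hemicontinuous* if

$$\limsup_{t\downarrow0}\omega(x_t,y)\le\omega(x,y)$$

whenever $x,y$ lie in a small ball and $(x_t)_{0\le t\le1}$ is the geodesic from $x$ to $y$. For $\alpha\ge0$, it is *$\alpha$-monotone* on a set if

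$$\omega(x,y)+\omega(y,x)\le-\alpha\,d(x,y)^2$$

for all $x,y$ in that set.

### Theorem 1

*Let $M$ be a nonempty complete connected metric space of curvature locally bounded above, and let $\alpha>0$. Let $\omega$ be a locally bounded hemicontinuous field that is $\alpha$-monotone on some neighbourhood of each point. Then Problem 1 has exactly one solution $u$, and*

$$d(x,u)\le s(x)/\alpha\qquad\text{for all }x\in M.\tag{2}$$

We first solve the problem on a small ball, and then pass to the whole space.

Let $B$ denote a small ball, or $M$ itself when $M$ is a Hadamard space. For $x,y,z\in B$, with $x_t$ the geodesic from $x$ to $y$, we have

$$d(x_t,z)^2\le(1-t)d(x,z)^2+t\,d(y,z)^2-\tfrac12t(1-t)d(x,y)^2,\tag{3}$$

$$\frac{d}{dt}\Big|_{t=0+}d(x_t,z)^2=-2\langle\log_xz,\log_xy\rangle,\tag{4}$$

$$\operatorname{dist}(\log_xy,\log_xz)\le2\,d(y,z).\tag{5}$$

Here (4) is the first variation formula. Inequalities (3) and (5) follow by comparison with the model surface. For $\kappa=0$ they are immediate. For $\kappa>0$, put $\theta=\sqrt\kappa\,d\le1/2$. On the sphere the Hessian of $d^2$ is at least $2\theta\cot\theta\ge1$, and the derivative of $\log$ has norm at most $\theta/\sin\theta\le2$.

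Applying (3) and (4) from both ends of the geodesic and adding, we get

$$\langle\log_xz,\log_xy\rangle+\langle\log_yz,\log_yx\rangle\ge\tfrac12d(x,y)^2.\tag{6}$$

For a unit vector $e$ we have $-\langle e,v\rangle=\lim_{t\to\infty}(\operatorname{dist}(te,v)-t)$. Hence, for every $w\in T_xM$, the function $-\langle w,\cdot\rangle$ is a covector with Lipschitz constant $|w|$. In particular

$$\delta^z_x(v)=-\langle\log_xz,v\rangle$$

defines a field on $B$ with $\|\delta^z_x\|=d(x,z)$. It is $\frac12$-monotone by (6). It is also hemicontinuous. Indeed $f(t)=d(x_t,z)^2$ is convex and Lipschitz, so $f'_+$ is right-continuous, and $2\delta^z(x_t,y)=(1-t)f'_+(t)$.

The *barycentre* $b(\lambda)$ of $y_1,\dots,y_n\in B$, with weights $\lambda_i\ge0$ of sum one, is the minimizer on $B$ of

$$F_\lambda=\sum\lambda_i\,d(\cdot,y_i)^2.$$

The *centre* $c(K)$ of a nonempty bounded set $K\subset B$ is the minimizer on $B$ of

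$$R_K=\sup_{u\in K}d(\cdot,u)^2,$$

and $\rho(K)$ denotes the minimum value. The properties of these points that we use are proved in Theorems 7 and 8 of the appendix, from (3) alone.

### Lemma 1

*If $b=b(\lambda)$ and $\ell$ is a covector at $b$, then $\sum\lambda_i\,\ell(\log_by_i)\ge0$.*

**Proof.** Put $v_i=\log_by_i$. By (4) and minimality, $\sum\lambda_i\langle v_i,v\rangle\le0$ for $v=\log_by$, $y\in B$. By homogeneity and density this holds on $T_bB$, which is a Hadamard space isometrically contained in $T_bM$. Hence

$$\sum\lambda_i\operatorname{dist}(v,v_i)^2\ge|v|^2+\sum\lambda_i|v_i|^2\qquad(v\in T_bB),$$

so the barycentre of the $v_i$ in $T_bB$ is $0$.

In a Hadamard space, the value of a continuous convex function at a barycentre is at most its mean (Jensen's inequality [16, Theorem 6.2]). Since $\ell(0)=0$, the lemma follows. ∎

The next lemma is the device of Minty [17].

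### Lemma 2

*Let $\omega$ be hemicontinuous, $x,y\in B$ and $\sigma\ge0$. If $\omega(x_t,x)\le\sigma\,d(x_t,x)$ for $0<t<1$, then $\omega(x,y)\ge-\sigma\,d(x,y)$.*

**Proof.** The point $x_t$ is the barycentre of $x,y$ with weights $1-t,t$. By Lemma 1,

$$t\,\omega(x_t,y)\ge-(1-t)\,\omega(x_t,x)\ge-(1-t)\,t\,\sigma\,d(x,y).$$

Divide by $t$ and let $t\downarrow0$. ∎

We now come to the substitute for weak compactness. Given a field $\omega$ and numbers $\alpha>0$, $L\ge0$, define for $y\in B$

$$C(y)=\{u\in B:\ \omega(x,u)+\alpha\,d(x,u)^2\le2L\,d(x,y)\ \text{ for all }x\in B\}.$$

This set is closed by (5). If $\omega$ is $\alpha$-monotone on $B$, then

$$\|\omega_u\|\le L\ \text{ and }\ \omega(u,y)\ge0\quad\Longrightarrow\quad u\in C(y),\tag{7}$$

because, by (5),

$$\omega(x,u)+\alpha\,d(x,u)^2\le-\omega(u,x)\le-\omega(u,y)+2L\,d(x,y).$$

The point $p$ below is an asymptotic centre in the sense of Edelstein [18].

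### Lemma 3

*Let $(K_i)$ be a decreasing net of nonempty bounded subsets of $B$. Then $c(K_i)$ converges to a point $p\in B$. If some $K_i$ is contained in $C(p)$, then $\sup_{u\in K_i}d(u,p)\to0$.*

**Proof.** The numbers $\rho(K_i)$ decrease to a limit. By Theorem 8(a) the centres form a Cauchy net, so they converge.

Suppose $K_i\subset C(p)$, and let $E=\{u_1,\dots,u_n\}\subset K_i$. By Theorem 8(b), $x=c(E)$ is a barycentre of the $u_j$, with weights satisfying $\sum\lambda_jd(x,u_j)^2=\rho(E)$. Average the inequalities defining $C(p)$ at this $x$. Lemma 1 gives

$$\alpha\,\rho(E)\le2L\,d(c(E),p).$$

By Theorem 8(c), it follows that $\alpha\,\rho(K_i)\le2L\,d(c(K_i),p)$. This also holds for every later index, so $\rho(K_i)\to0$. Finally,

$$d(u,p)\le\rho(K_i)^{1/2}+d(c(K_i),p)\qquad(u\in K_i).\qquad∎$$

In the next proof the Knaster–Kuratowski–Mazurkiewicz (KKM) lemma is used in the manner of Fan [19], on the barycentric simplices of Kleiner [20].

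### Lemma 4

*Let $B$ be a small ball, and let $\omega$ be a hemicontinuous $\alpha$-monotone field on $B$, with $\alpha>0$ and $\|\omega_x\|\le L$ for $x\in B$. Then there is $p\in B$ with $\omega(p,y)\ge0$ for all $y\in B$.*

**Proof.** Take a finite set $F=\{y_1,\dots,y_n\}\subset B$. The sets $D_i=\{\lambda:b(\lambda)\in C(y_i)\}$ are closed in the simplex of weights, by Theorem 7. For each $\lambda$, Lemma 1 provides an index $i$ with $\lambda_i>0$ and $\omega(b(\lambda),y_i)\ge0$. Then $\lambda\in D_i$ by (7).

Thus each face of the simplex is covered by the sets $D_i$ belonging to its vertices. By the KKM lemma the $D_i$ have a common point. Therefore

$$K_F=\bigcap_{y\in F}C(y)\ne\emptyset.$$

Let $p$ be the limit of the centres of the decreasing net $(K_F)$. Since $K_{\{p\}}=C(p)$, Lemma 3 shows that the sets $K_F$ shrink to $p$. Each closed set $C(y)$ contains $K_F$ as soon as $y\in F$, and so contains $p$. Taking $x=y$ in its definition gives $\omega(y,p)\le0$ for all $y\in B$. Now apply Lemma 2 with $\sigma=0$. ∎

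### Lemma 5

*Under the hypotheses of Theorem 1, the function $s$ is locally bounded and lower semicontinuous. For each nonempty compact $Q\subset M$ there are $\zeta>0$ and a continuous map $J:Q\to M$ with*

$$(1+\alpha\zeta)\,d(z,Jz)\le\zeta\,s(z),\qquad\zeta\,s(Jz)\le d(z,Jz)\qquad(z\in Q).\tag{8}$$

**Proof.** Local boundedness follows from $s(x)\le\|\omega_x\|$. Call a small ball *admissible* if $\omega$ is bounded and $\alpha$-monotone on it.

Let $z_n\to x$, let $B$ be an admissible ball centred at $x$, and put $\sigma=\liminf s(z_n)$. For $y\in B$ and large $n$,

$$\omega(y,z_n)\le-\omega(z_n,y)\le s(z_n)\,d(z_n,y).$$

Hence $\omega(y,x)\le\sigma\,d(x,y)$ for all $y\in B$. Lemma 2 gives $\omega(x,y)\ge-\sigma\,d(x,y)$ for all $y\in B$. The multiples of the vectors $\log_xy$ are dense in $T_xM$, so $s(x)\le\sigma$.

By compactness there are $r,L>0$ such that, for each $z\in Q$, the ball $B(z,2r)$ is admissible and $\|\omega_x\|\le L$ on it. Fix $\zeta>0$ with $\zeta L<r$. Apply Lemma 4 on this ball to the field $\zeta\omega+\delta^z$. We obtain a point $w=Jz$ such that

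$$\zeta\,\omega_w(v)\ge\langle\log_wz,v\rangle\tag{9}$$

for $v=\log_wy$, $y\in B(z,2r)$. The choice $y=z$ gives

$$d(z,w)^2\le\zeta\,\omega(w,z)\le\zeta\,s(z)\,d(z,w)-\alpha\zeta\,d(z,w)^2.$$

This proves the first inequality in (8), and shows that $d(z,w)<r$. Every geodesic from $w$ therefore starts inside $B(z,2r)$, so (9) holds on all of $T_wM$. The second inequality in (8) follows.

Finally let $z'\in Q$ with $d(z,z')\le r$, and put $w'=Jz'$, $D=d(w,w')$. All four points lie in $B(z,2r)$. By monotonicity and (9), and then by (5) and (6),

$$0\ge\langle\log_wz,\log_ww'\rangle+\langle\log_{w'}z',\log_{w'}w\rangle\ge\tfrac12D^2-2D\,d(z,z').$$

Thus $D\le4\,d(z,z')$, and $J$ is continuous. ∎

The last lemma applies Ekeland's principle to points and to paths. The second use is familiar from proofs of the mountain pass theorem.

### Lemma 6

*Let $M$ be any complete metric space and let $\alpha>0$. Suppose that $s:M\to[0,\infty)$ has the properties stated in Lemma 5. Then:*

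*(i) for each $x$ there is a zero $u$ of $s$ with $\alpha\,d(x,u)\le s(x)$;*

*(ii) two zeros of $s$ that are joined by a path are joined by a path of zeros.*

**Proof.** For (i), let $\mathcal C$ be the space of maps from a single point into $M$. For (ii), let it be the space of continuous paths $[0,1]\to M$ joining the two zeros. In both cases $\mathcal C$ is complete for the uniform metric $d_\infty$, and $\Phi(g)=\sup s\circ g$ is finite, nonnegative and lower semicontinuous.

Given $g_0\in\mathcal C$, Ekeland's principle [21] provides $g\in\mathcal C$ such that

$$\Phi(g)+\alpha\,d_\infty(g,g_0)\le\Phi(g_0),\qquad\Phi(h)+\alpha\,d_\infty(g,h)>\Phi(g)\quad(h\in\mathcal C,\ h\ne g).$$

Take $\zeta$ and $J$ for the range of $g$, and put $h=J\circ g$. By (8), $J$ fixes the zeros of $s$, so $h\in\mathcal C$. Also by (8),

$$\Phi(h)\le\frac{\Phi(g)}{1+\alpha\zeta},\qquad d_\infty(g,h)\le\frac{\zeta\,\Phi(g)}{1+\alpha\zeta}.$$

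Thus $\Phi(h)+\alpha\,d_\infty(g,h)\le\Phi(g)$, which forces $h=g$. Hence $\Phi(g)=0$. This proves (ii), and the choice $g_0=x$ proves (i). ∎

### Proof of Theorem 1

**(a) Uniqueness.** The space $M$ is connected and locally path connected, hence path connected. By Lemmas 5 and 6, any two solutions are joined by a path of solutions. Two solutions $u,u'$ in one admissible ball satisfy

$$0\le\omega(u,u')+\omega(u',u)\le-\alpha\,d(u,u')^2,$$

and so coincide. The path is therefore locally constant, and its ends are equal.

**(b) Existence.** For each $x$, Lemmas 5 and 6 give a solution within distance $s(x)/\alpha$ of $x$. By (a) it does not depend on $x$, which proves (2). ∎

### Remarks

1. On a closed convex subset of $H$, the field $a(x,\cdot)-(Ax,\cdot)$ is $\alpha$-monotone. It is locally bounded and hemicontinuous when $A$ is Lipschitz, so Theorem 1 contains the theorem of [1]. For such sets we claim nothing beyond [3,4], where local boundedness is not needed. We do not know whether it can be omitted in general.

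2. Theorem 1 applies to all Hadamard spaces, among them complete $\mathbb R$-trees, complete Euclidean buildings and spaces of $L^2$ maps into these. It also applies to all complete connected CAT($\kappa$) spaces and Riemannian manifolds.

3. A vector field $V$, regarded as a direction of motion, enters through $\omega_x=-\langle V(x),\cdot\rangle$. The solutions are then the zeros of $V$. If the tangent cones are Hilbert spaces, $V=-A$ gives the usual notion of a monotone vector field $A$. At a singular point the function $+\langle A(x),\cdot\rangle$ need not be convex, and it is then not covered.

4. Convexity of the covectors cannot be dropped. On $M=[0,1]$ the functions $\omega_x(v)=-|v|$ satisfy every other hypothesis, with $\alpha=2$, and there is no solution.

## Method of Approximation

In this section $M$ is a Hadamard space and $X$ is the set of solutions of Problem 1. We use the law of cosines [15] and Reshetnyak's quadruple inequality [16], in the forms

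$$2\langle\log_xz,\log_xy\rangle\ge d(x,z)^2+d(x,y)^2-d(y,z)^2,\tag{10}$$

$$d(z,w')^2+d(z',w)^2\le d(z,w)^2+d(z',w')^2+2\,d(z,z')\,d(w,w').\tag{11}$$

### Theorem 2

*Let $\omega$ be locally bounded, hemicontinuous and $\alpha$-monotone on the Hadamard space $M$, with $\alpha\ge0$. For all $z\in M$ and $\zeta>0$, exactly one point $w=J_\zeta z$ satisfies (9) on $T_wM$. Moreover*

$$d(J_\zeta z,J_\zeta z')\le\frac{d(z,z')}{1+\alpha\zeta},\qquad d(z,J_\zeta z)\le\zeta\,s(z).\tag{12}$$

*The set $X$ is the fixed point set of $J_\zeta$, and it is closed and convex. If $\alpha>0$, the solution $u$ satisfies $d(J_\zeta^nz,u)\le(1+\alpha\zeta)^{-n}d(z,u)$.*

**Proof.** Theorem 1, applied to $\zeta\omega+\delta^z$, gives existence and uniqueness of $w$. Put $w'=J_\zeta z'$ and $D=d(w,w')$. By monotonicity, (9), (10) and (11),

$$-\alpha\zeta D^2\ge\langle\log_wz,\log_ww'\rangle+\langle\log_{w'}z',\log_{w'}w\rangle\ge D^2-D\,d(z,z').$$

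This is the first inequality in (12). The second follows from $v=\log_wz$, as in Lemma 5.

By (9) and (12), $J_\zeta z=z$ holds exactly when $s(z)=0$. In particular $X$ is closed. If $m$ lies on the geodesic between $x,y\in X$, then $d(J_\zeta m,x)\le d(m,x)$ and $d(J_\zeta m,y)\le d(m,y)$. Uniqueness of geodesics forces $J_\zeta m=m$, so $X$ is convex. The last assertion follows from (12). ∎

The next theorem carries the regularization method of [1,2] over to Hadamard spaces.

### Theorem 3

*Let $\omega$ be locally bounded, hemicontinuous and $0$-monotone on the Hadamard space $M$. Let $\eta$ be a hemicontinuous field that is bounded on bounded sets and $\alpha$-monotone on $M$, with $\alpha>0$. For $\varepsilon>0$ let $u_\varepsilon$ be the solution of Problem 1 for $\omega+\varepsilon\eta$.*

*Then $X\ne\emptyset$ if and only if $(u_{\varepsilon_n})$ is bounded for some sequence $\varepsilon_n\to0$. In that case $d(u_\varepsilon,u_0)\to0$ as $\varepsilon\to0$, where $u_0$ is the only point of $X$ with*

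$$\eta(u_0,x)\ge0\qquad\text{for all }x\in X.\tag{13}$$

**Proof.** The points $u_\varepsilon$ exist and are unique by Theorem 1.

(i) *Boundedness.* If $x\in X$, then $\omega(u_\varepsilon,x)\le-\omega(x,u_\varepsilon)\le0$. Hence

$$\eta(u_\varepsilon,x)\ge0\qquad(x\in X).\tag{14}$$

It follows that $\alpha\,d(x,u_\varepsilon)^2\le-\eta(x,u_\varepsilon)\le\|\eta_x\|\,d(x,u_\varepsilon)$. So the whole family is bounded when $X\ne\emptyset$.

(ii) *The asymptotic centre lies in $X$.* Let $\varepsilon_n\to0$, and suppose that $u_n=u_{\varepsilon_n}$, $n\ge1$, is bounded. Put

$$L=\sup_n\|\eta_{u_n}\|,\qquad K_n=\{u_m:m\ge n\},\qquad p=\lim c(K_n).$$

The function $s$ belonging to $\omega$ satisfies $s(u_n)\le\varepsilon_nL$. By (12),

$$R_{K_n}(J_1p)^{1/2}\le\rho(K_n)^{1/2}+d(p,c(K_n))+L\sup_{m\ge n}\varepsilon_m.$$

Thus $R_{K_n}(J_1p)-\rho(K_n)\to0$, and Theorem 7 gives $c(K_n)\to J_1p$. Hence $J_1p=p$, that is, $p\in X$.

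(iii) *Convergence.* By (14) and (7), $K_1$ lies in the set $C(p)$ formed with the field $\eta$. Lemma 3 gives $u_n\to p$.

For $x\in X$, (14) and monotonicity give $\eta(x,u_n)\le0$, and so $\eta(x,p)\le0$. Since $X$ is convex, Lemma 2 shows that $p$ satisfies (13). By $\alpha$-monotonicity, (13) has at most one solution in $X$. In view of (i), the argument applies to every sequence $\varepsilon_n\to0$, always with the same limit. ∎

## Existence of Solutions

We first record two consequences in Hadamard spaces. In a Hilbert space, condition (15) below reads $\langle Sx-Sy,x-y\rangle\le k\|x-y\|^2$, so part (b) extends the classical fixed point theorems for continuous pseudocontractions.

### Theorem 4

*Let $M$ be a Hadamard space.*

*(a) If $M$ is bounded, Problem 1 has a solution for every locally bounded, hemicontinuous field that is $0$-monotone on $M$.*

*(b) Let $S:M\to M$ be continuous, and suppose that for all $x,y\in M$*

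$$d(x,Sy)^2+d(y,Sx)^2\le d(x,Sx)^2+d(y,Sy)^2+2k\,d(x,y)^2.\tag{15}$$

*If $k<1$, then $S$ has exactly one fixed point. If $k=1$ and $M$ is bounded, then $S$ has a fixed point.*

**Proof.** For (a), use Theorem 3 with $\eta=\delta^z$ for any $z\in M$.

For (b), put $\omega_x=-\langle\log_xSx,\cdot\rangle$. This field is locally bounded, and the solutions of Problem 1 are the fixed points of $S$. By (10) and (15) it is $(1-k)$-monotone. It is hemicontinuous because $\delta^{Sx}$ is, and by (5)

$$|\omega(x_t,y)-\delta^{Sx}(x_t,y)|\le2\,d(Sx_t,Sx)\,d(x,y)\to0.$$

Now apply Theorem 1 or part (a). ∎

Lemma 6 also allows convexity to be relaxed in the original setting of (1). Let $M\subset H$ be nonempty and closed. The proximal normal cone $N(x)$ at $x\in M$ consists of those $n$ for which $\langle n,y-x\rangle\le\sigma\|y-x\|^2$ for some $\sigma$ and all $y\in M$.

Given $\tau\ge0$, call $M$ *prox-regular with constant $\tau$* if every $p$ with $\tau\operatorname{dist}(p,M)<1$ has a nearest point in $M$, and

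$$\langle n,y-x\rangle\le\tfrac\tau2\|n\|\,\|y-x\|^2\qquad(x,y\in M,\ n\in N(x)).\tag{16}$$

Each $N(x)$ is then a closed convex cone. See [22] for these sets, and [23] for projection methods for variational inequalities on them.

### Theorem 5

*Let $M\subset H$ be prox-regular with constant $\tau$. Let $a$ be as in (1), and let $A:M\to H'$ be antimonotone and locally Lipschitz. Suppose that, for some $\theta$ with $0\le\theta<\alpha$,*

$$\tau\,[(Ax,n)-a(x,n)]\le\theta\,\|n\|\qquad(x\in M,\ n\in N(x)).\tag{17}$$

*Define $Tx\in H$ by $\langle Tx,v\rangle=a(x,v)-(Ax,v)$. Then exactly one $u\in M$ satisfies $-Tu\in N(u)$. Uniqueness can fail when $\theta=\alpha$.*

For convex $M$ one takes $\tau=0$. Then (17) is void and the inclusion is (1).

**Proof.** By (16), for $n\in N(x)$ and $m\in N(y)$,

$$\langle(Tx+n)-(Ty+m),x-y\rangle\ge\Big(\alpha-\tfrac\tau2(\|n\|+\|m\|)\Big)\|x-y\|^2.\tag{18}$$

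Let $n_x$ be the projection of $-Tx$ on $N(x)$, and put $s(x)=\|Tx+n_x\|\le\|Tx\|$. The solutions are the zeros of $s$. Since $\|n_x\|^2=-\langle Tx,n_x\rangle$, condition (17) gives $\tau\|n_x\|\le\theta$. Uniqueness now follows from (18).

For existence we verify the hypotheses of Lemma 6, with $\alpha'=(\alpha-\theta)/2$ in place of $\alpha$. Let $x_j\to x$. The vectors $n_{x_j}$ are bounded, and each weak cluster point $n$ satisfies $\langle n,y-x\rangle\le\frac\theta2\|y-x\|^2$ on $M$. Thus $n\in N(x)$, and weak lower semicontinuity of the norm gives $s(x)\le\liminf s(x_j)$.

Let $x,x'$ be nearest points to $p,p'$, where $\tau\|p-x\|\le\frac12$ and $\tau\|p'-x'\|\le\frac12$. Then (16) gives $\langle p-p',x-x'\rangle\ge\frac12\|x-x'\|^2$. So on the set of such points $p$, the projection $P_M$ is single-valued and $2$-Lipschitz.

Let $Q\subset M$ be compact. Choose $r,L>0$ so that $T$ is $L$-Lipschitz and bounded by $L$ on $M\cap B(z,2r)$ for each $z\in Q$. Take $\zeta>0$ with

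$$2\tau\zeta L\le1,\qquad2\zeta L\le\min(r,\tfrac12),\qquad\tau^2L^2\zeta\le\alpha'.$$

The map $w\mapsto P_M(z-\zeta Tw)$ sends $M\cap B(z,r)$ into itself and has Lipschitz constant at most $\frac12$. Its fixed point $w=Jz$ satisfies $D:=\|z-w\|\le2\zeta L$. Also $\|Jz-Jz'\|\le4\|z-z'\|$ when $\|z-z'\|\le r$.

The vector $m=(z-w)/\zeta-Tw$ lies in $N(w)$, so $\zeta s(w)\le D$. Taking its inner product with itself and using (16) and (17), we find

$$\tau\|m\|\le\theta+\frac{\tau^2D^2}{2\zeta}\le\theta+2\alpha'.$$

Inequality (18), applied to $n_z$ and $m$, now gives $s(z)D-D^2/\zeta\ge\alpha'D^2$. Thus (8) holds with $\alpha'$, and Lemma 6 provides a solution.

For the last assertion take $M=\{x:\|x\|\ge1\}$, $a=\langle\cdot,\cdot\rangle$ and $A=0$. Then $\tau=\alpha=\theta=1$, and every unit vector is a solution. ∎

Finally we show that the fields in Theorem 2 cannot be replaced by arbitrary maximal monotone ones. A set-valued vector field $\mathcal A$ on a Hadamard manifold, possibly with empty values, is *monotone* if

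$$\langle\xi,\log_xy\rangle+\langle\xi',\log_yx\rangle\le0\qquad(\xi\in\mathcal A(x),\ \xi'\in\mathcal A(y)).$$

In a Hilbert space, maximal monotonicity implies that the resolvent is defined everywhere [17]. For the notion just given, the next theorem answers the corresponding question of [14] in the negative.

### Theorem 6

*Let $\mathbb H^2$ be the hyperbolic plane. On $\mathbb H^2\times\mathbb R$ there are a maximal monotone vector field $\mathcal A$ and a point $z$ such that $\log_wz\notin\zeta\mathcal A(w)$ for all $w$ and all $\zeta>0$.*

**Proof.** Take $o\in\mathbb H^2$ and orthonormal vectors $e_1,e_2$ at $o$. Put $p_i=\exp_oe_i$, and let $m$ be the midpoint of $p_1$ and $p_2$. By symmetry, $\log_om=t(e_1+e_2)$ for some $t>0$. The right triangle $o\,m\,p_1$ gives

$$\tanh(\sqrt2\,t)=\frac{\tanh1}{\sqrt2}<\tanh\frac1{\sqrt2},$$

so $t<\frac12$.

Put $q=(o,0)$, $q_1=(p_1,0)$ and $q_2=(p_2,1)$. The midpoint of $q_1$ and $q_2$ is $z=(m,\frac12)$. The tangent vector $n=(-e_2,1)$ at $q$ satisfies

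$$\langle n,\log_qq_1\rangle=\langle n,\log_qq_2\rangle=0,\qquad\langle n,\log_qz\rangle=\tfrac12-t>0.\tag{19}$$

Hence the three pairs $(q_1,0)$, $(q_2,0)$, $(q,n)$ form a monotone set. By Zorn's lemma it has a maximal monotone extension $\mathcal A$.

Suppose that $\log_wz\in\zeta\mathcal A(w)$. Monotonicity gives $\langle\log_wz,\log_wq_i\rangle\le0$ for $i=1,2$. By (10),

$$d(w,q_i)^2+d(w,z)^2\le d(z,q_i)^2.$$

If $w\ne z$, this yields $d(q_1,w)+d(w,q_2)<d(q_1,q_2)$, which is impossible. So $w=z$ and $0\in\mathcal A(z)$. Monotonicity then requires $\langle n,\log_qz\rangle\le0$, contrary to (19). ∎

## APPENDIX

The following facts are standard in Hadamard spaces (see [15,16]). We prove them from (3), for $B$ as before.

### Theorem 7

*Let $f$ be one of the functions $F_\lambda$, $R_K$. Then $f$ has a unique minimizer $m$ on $B$, and*

$$f(y)\ge f(m)+\tfrac12d(y,m)^2\qquad(y\in B).\tag{20}$$

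*For fixed $y_1,\dots,y_n$, the barycentre $b(\lambda)$ is continuous in $\lambda$.*

**Proof.** The function $f$ is continuous and nonnegative, and (3) holds with $f$ in place of $d(\cdot,z)^2$. The case $t=\frac12$ shows that minimizing sequences are Cauchy, so there is a unique minimizer. For (20), take $x=m$, use $f(x_t)\ge f(m)$, divide by $t$ and let $t\downarrow0$.

By (20) with $y=y_1$, the barycentres stay in a bounded set. Adding (20) for two systems of weights $\lambda,\mu$ gives

$$d(b(\lambda),b(\mu))^2\le\sum|\lambda_i-\mu_i|\,\big|d(b(\mu),y_i)^2-d(b(\lambda),y_i)^2\big|,$$

and continuity follows. ∎

### Theorem 8

*Let $K\subset K'$ be nonempty bounded subsets of $B$.*

*(a) We have $d(c(K),c(K'))^2\le2(\rho(K')-\rho(K))$.*

*(b) For a finite set $E=\{u_1,\dots,u_n\}\subset B$ there are weights $\lambda$ with $b(\lambda)=c(E)$ and $F_\lambda(c(E))=\rho(E)$.*

*(c) As $E$ increases through the nonempty finite subsets of $K$, we have $\rho(E)\to\rho(K)$ and $c(E)\to c(K)$.*

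**Proof.** (a) Apply (20) to $R_K$ at $y=c(K')$, and use $R_K\le R_{K'}$.

(b) Let $\lambda$ maximize the continuous function $V(\lambda)=F_\lambda(b(\lambda))$. Fix $j$, and let $\lambda^t$ be $(1-t)\lambda$ with an added weight $t$ at $u_j$. Then

$$V(\lambda)\ge V(\lambda^t)\ge(1-t)V(\lambda)+t\,d(b(\lambda^t),u_j)^2.$$

Hence $d(b(\lambda^t),u_j)^2\le V(\lambda)$. Letting $t\downarrow0$ for each $j$, we obtain

$$R_E(b(\lambda))\le V(\lambda)\le F_\lambda(c(E))\le\rho(E).$$

Thus $b(\lambda)=c(E)$, and equality holds throughout.

(c) The numbers $\rho(E)$ increase to a limit $\rho^*\le\rho(K)$. By (a), the centres $c(E)$ converge to a point $c^*$. Every $u\in K$ eventually belongs to $E$, so $d(c^*,u)^2\le\rho^*$. Hence $R_K(c^*)\le\rho^*\le\rho(K)$, which gives $c^*=c(K)$ and $\rho^*=\rho(K)$. ∎
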